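# Non-Convergence of Proximal Sinkhorn with Few Inner Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact proximal point method IPOT is a popular way to compute unregularized optimal transport plans in machine learning. It is normally run with a fixed number of warm-started Sinkhorn sweeps per step, often one. The published convergence theory requires increasingly accurate inner solves and does not cover this practice. We show that the method can fail. On a single instance with six sources and four targets, for any fixed number of sweeps and any sufficiently small proximal parameter, both the iterates and their averages stay bounded away from the feasible set. The failure persists when the number of sweeps grows linearly. With $\lceil At^r\rceil$ sweeps at step $t$, the method solves every instance, for every proximal parameter, if and only if $r>1$.

## 1 Introduction

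Optimal transport is usually computed by adding an entropic penalty and applying Sinkhorn's algorithm [5, 1]. The penalty biases the solution, so it is natural to lower it during the run and to warm start each problem from the last. One must then decide how much work to do at each level of regularization.

The method IPOT of Xie, Wang, Wang and Zha [11] does very little. It takes entropic proximal steps, which amounts to lowering the regularization like $1/t$ [9], and replaces each proximal solve by a few Sinkhorn sweeps. Its authors report that one sweep suffices in their experiments, and the method has been used to train large models [2]. Their convergence theorem, however, assumes summable inner errors. The later analysis of Yang and Toh [12] likewise uses an inner stopping test with vanishing tolerances.

The one-sweep iteration has recently reappeared. Ma, Xiao and Zhao [7] derive it from Bregman Douglas–Rachford splitting, and point out that one of their convergence assumptions does not hold for optimal transport. Chin and Schiffer [3] interpret it as annealed Sinkhorn with momentum. Without momentum, Chizat [4] showed that a concave inverse-temperature schedule works in general exactly when it diverges and its increments vanish. This excludes the linear schedule of IPOT. Lipinski and Buze [6] analyze a different warm start, which preserves the dual potentials. None of these results decides whether IPOT converges with a fixed number of sweeps.

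We answer this question in the negative, and we find the rate at which the number of sweeps has to grow.

### 1.1 Contributions

We construct one $6\times4$ instance on which IPOT, from its standard initialization and with a small proximal parameter, has no feasible limit point. Neither averaging nor selecting the best late iterate restores convergence. The result covers every fixed number of sweeps, and hence Bregman Douglas–Rachford splitting for optimal transport. It also covers regularly growing schedules up to linear order. A short argument with standard tools shows that any superlinear schedule succeeds, so the threshold is sharp. The counterexample extends to uniform marginals and squared Euclidean costs.

The proof shows that the rescaled dual variables move like particles under piecewise constant forces, with inelastic collisions at a wall. The forces are not conservative, and we arrange for one particle to feed energy to another indefinitely. Wang [10] studies a low-temperature limit of ordinary Sinkhorn, which has no momentum term. Near the wall, our recursion is a smoothed form of a classical scheme for impact problems [8]. The limit statements we need are proved here.

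### 1.2 Organization

Section 2 describes the algorithm and its dual form. Section 3 states the results. Section 4 gives the instance and proves the main theorem from five lemmas. Section 5 discusses consequences for implementations. All lemmas are proved in Appendix A.

## 2 Problem Setup

Let $\mu\in\mathbb R^I$ and $\nu\in\mathbb R^J$ be positive probability vectors and let $C\in\mathbb R^{I\times J}$. The optimal transport problem is
$$\mathrm{OT}(\mu,\nu)=\min\{\langle C,\Gamma\rangle:\ \Gamma\ge0,\ \Gamma\mathbf 1=\mu,\ \Gamma^\top\mathbf 1=\nu\}.$$
Exponentials, logarithms, quotients and the product $\odot$ act entrywise.

> **Algorithm 1** (IPOT [11])
>
> **Input:** $\mu,\nu,C$, proximal parameter $\eta>0$, positive integers $L_1,L_2,\dots$
>
> Initialize $\Gamma^0=\mathbf 1\mathbf 1^\top$ and $v=\mathbf 1$. For $t=1,2,\dots$:
>
> 1. Set $Q=e^{-C/\eta}\odot\Gamma^{t-1}$.
> 2. Repeat $L_t$ times: $u\leftarrow\mu/(Qv)$, then $v\leftarrow\nu/(Q^\top u)$.
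> 3. Set $\Gamma^t=\operatorname{diag}(u)\,Q\operatorname{diag}(v)$.

We call each repetition in line 2 a *sweep* and each outer iteration a *step*. The vector $v$ is carried from one step to the next. We also allow the initialization $\Gamma^0=\mu\nu^\top$, and all results hold for both choices.

For $t\ge1$ the column sums of $\Gamma^t$ equal $\nu$, so we measure infeasibility by
$$e(\Gamma)=\|\Gamma\mathbf 1-\mu\|_1 .$$
We write $\overline\Gamma^t=\frac1t\sum_{s=1}^t\Gamma^s$ and $\Lambda=1/\eta$. The negative result applies to the following schedules.

**Assumption 2.1.** The sequence $L_t$ is nondecreasing, and $L_t/\ell(t)\to1$ for some positive function $\ell$ such that $\ell(t)/t$ is nonincreasing.

This includes $L_t=\lceil At^r\rceil$ for all $A>0$ and $0\le r\le1$.

For $V\in\mathbb R^J$, define
$$P_t(V)_{ij}=\frac{e^{V_j-\Lambda tC_{ij}}}{\sum_{j'}e^{V_{j'}-\Lambda tC_{ij'}}},\qquad \rho_t(V)=P_t(V)^\top\mu,\qquad S_t(V)=V+\log\frac{\nu}{\rho_t(V)}.$$
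Thus $S_t$ is one Sinkhorn sweep at regularization $\eta/t$. The next lemma is the momentum form of the algorithm (see [3] for one sweep).

**Lemma 2.2.** *Let $V^0=V^{-1}=0$, or $V^0=V^{-1}=\log\nu$ for the second initialization, and let*
$$V^t=S_t^{\,L_t}(2V^{t-1}-V^{t-2}).$$
*Then $\Gamma^t_{ij}=\exp(U^t_i+V^t_j-\Lambda tC_{ij})$ for some vector $U^t$. If $V$ is the input of the last sweep of step $t$, then*
$$\Gamma^t_{ij}=\mu_iP_t(V)_{ij}\,\nu_j/\rho_t(V)_j.\tag{1}$$

*Remark.* Consider the exponential augmented Lagrangian
$$\langle\mu,\varphi\rangle+\langle\nu,\psi\rangle-\eta\sum_{ij}\Gamma_{ij}e^{(\varphi_i+\psi_j-C_{ij})/\eta}.$$
Maximize it in $\varphi$, then in $\psi$, and then multiply each $\Gamma_{ij}$ by its exponential factor. With $u=e^{\varphi/\eta}$ and $v=e^{\psi/\eta}$, this is a step of Algorithm 1 with $L_t=1$. It is the alternating direction form of the splitting method in [7].

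## 3 Main Results

**Theorem 3.1.** *There is an instance with $I=6$, $J=4$ and rational marginals with the following property. For every schedule satisfying Assumption 2.1 there is $\eta_0>0$ such that, for all $0<\eta\le\eta_0$, Algorithm 1 satisfies*
$$\liminf_{t\to\infty}e(\Gamma^t)>0,\qquad \limsup_{t\to\infty}e(\Gamma^t)\ge\frac15,\qquad \liminf_{t\to\infty}e(\overline\Gamma^t)>0 .$$

The proof is in Section 4. The matching positive result uses the potential argument of Altschuler, Weed and Rigollet [1].

**Theorem 3.2.** *Let $\omega=\max C-\min C$. For every instance, every schedule, every $\eta>0$ and every $t\ge1$,*
$$e(\Gamma^t)\le2\sqrt{\frac{\omega t}{\eta L_t}},\qquad |\langle C,\Gamma^t\rangle-\mathrm{OT}(\mu,\nu)|\le\frac{\eta\log(IJ)}t+\frac\omega2\,e(\Gamma^t).$$

*Proof.* Let $\Gamma^{t,l}$ be the plan after $l$ sweeps of step $t$. Two entries in one column of $P_t(V)$ have ratio at most $e^{2\Lambda t\omega}$. Formula (1), applied to the first sweep, therefore gives $\mathrm{KL}(\mu\nu^\top\|\Gamma^{t,1})\le2\Lambda t\omega$.

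Normalizing the rows of a plan $\Gamma$ lowers this divergence by $\mathrm{KL}(\mu\|\Gamma\mathbf 1)$, and normalizing the columns does not raise it. The divergence is nonnegative, so Pinsker's inequality gives
$$\sum_{l=1}^{L_t}e(\Gamma^{t,l})^2\le4\Lambda t\omega.$$
Each normalization moves the plan in $\ell_1$ by exactly the marginal error it removes, so the error it creates in the other marginal is no larger. Hence $e(\Gamma^{t,l})$ is nonincreasing in $l$, which proves the first bound.

By Lemma 2.2, $\Gamma^t$ solves the entropic problem with regularization $\eta/t$ and marginals $(\Gamma^t\mathbf 1,\nu)$. Its cost is therefore within $(\eta/t)\log(IJ)$ of $\mathrm{OT}(\Gamma^t\mathbf 1,\nu)$. A plan for either of the row marginals $\mu$ and $\Gamma^t\mathbf 1$ becomes a plan for the other by moving mass $e(\Gamma^t)/2$ within columns. This proves the second bound. ∎

In particular, $L_t/t\to\infty$ always suffices. The two theorems give an exact threshold.

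**Corollary 3.3.** *Let $L_t=\lceil At^r\rceil$ with $A>0$ and $r\ge0$. The distance from $\Gamma^t$ to the set of optimal plans tends to zero, for every instance and every $\eta>0$, if and only if $r>1$.*

### 3.1 Uniform marginals and Euclidean costs

Applications often compare two point clouds with equal weights. This structure does not prevent the failure.

**Corollary 3.4.** *The conclusions of Theorem 3.1 also hold for an $N\times N$ instance with uniform marginals and costs $\|p_i-q_j\|^2$, where the points $p_i,q_j\in\mathbb R^7$ need not be distinct.*

*Proof.* Let $C$ be the matrix of Theorem 3.1. Let $p_i$ be the $i$th unit vector, and let $q_j=(-C_{\cdot j}/2,\,h_j)$, where the $h_j$ make all norms $\|q_j\|$ equal. Then $\|p_i-q_j\|^2-C_{ij}$ is constant, and adding a constant to $C$ leaves the iterates unchanged.

Let $N$ be a common denominator of the marginals. Take $N\mu_i$ copies of $p_i$ and $N\nu_j$ copies of $q_j$. The algorithm treats copies identically. Summing over copies gives the iterates of the original instance with initialization $\mu\nu^\top$, and preserves $e$. ∎

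## 4 Proof of Theorem 3.1

Let $k$ be a large integer, and set
$$m=2^{-k},\quad K=\log\tfrac1m,\quad B=K+2,$$
$$\alpha=\log\tfrac54,\quad\beta=\log(1+k^{-3}),\quad\gamma=\log\tfrac43,\quad\theta_1=\tfrac12\alpha,\quad\theta_2=0.32\,\beta .$$
Constants in $O(\cdot)$ are absolute. We fix $k$ first, then a number $R\ge100B$, and finally take $\Lambda\ge1$ large. All schedules in this section are nondecreasing.

Scaling $\mu$ and $\nu$ by a common factor only scales the plans, so we use total mass $4+2m$. The instance is as follows.

| row | mass | column 0 | column 1 | column 2 | column 3 |
|---|---|---|---|---|---|
| 1 | $1$ | $0$ | $\theta_1$ | $3R$ | $2R$ |
| 2 | $1$ | $0$ | $3R$ | $\theta_2$ | $2R$ |
| 3 | $1$ | $0$ | $3R$ | $3R$ | $-R$ |
| 4 | $1$ | $0$ | $3R$ | $3R$ | $2R$ |
| 5 | $m$ | $0$ | $0$ | $3R$ | $2R$ |
| 6 | $m$ | $0$ | $3R$ | $0$ | $2R$ |

The column masses are $\nu_1=me^\alpha$, $\nu_2=me^\beta$, $\nu_3=m$, and the remainder $\nu_0=4+O(m)$. We call the entries $2R$ and $3R$ *expensive*.

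In step $t$ we describe a vector $V$ by
$$x=V_1-V_0,\qquad y=V_2-V_0,\qquad w=V_3-V_0+R\Lambda t .$$
Let $x_t,y_t,w_t$ be these coordinates of $V^t$. The letter $z$ stands for any of them, with $\Delta z_t=z_t-z_{t-1}$ and $z^+=\max(z,0)$. The first sweep of step $t$ has input $z_{t-1}+\Delta z_{t-1}$. Initially $z_0\in[-B,0]$, $\Delta x_0=\Delta y_0=0$ and $\Delta w_0=R\Lambda$.

The mechanism is the following. The coordinate $x$ oscillates about its threshold $\theta_1\Lambda t$. While it is above the threshold, it forces $y$ to rest at zero. Once released, $y$ rises and crosses its own threshold while $x$ is still falling. This pushes $x$ in its direction of motion and gives it energy. The coordinate $w$ delays the start until the thresholds move slowly compared with the oscillation.

Lemma 4.1 computes one sweep, and Lemma 4.2 handles the delay. Lemma 4.3 identifies the limiting motion, Lemma 4.4 follows it through one cycle, and Lemma 4.5 transfers the cycle to the algorithm.

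### 4.1 Useful lemmas

Write $\sigma(z)=1/(1+e^{-z})$ and $\operatorname{sp}(z)=\log(1+e^z)$. For a sweep in step $t$ with input $(x,y,w)$, put
$$\sigma_1=\sigma(x-\theta_1\Lambda t),\quad\sigma_2=\sigma(y-\theta_2\Lambda t),\quad\sigma_3=\sigma(w),\quad h=\log\Big(1-\frac{\sigma_1+\sigma_2+\sigma_3}4\Big).$$
The sweep is *tame* if $\max(x,y,w)\le2R\Lambda t$. A step is tame if all its sweeps are.

**Lemma 4.1.** *A tame sweep has output $(\operatorname{sp}(x)+f_1,\ \operatorname{sp}(y)+f_2,\ \operatorname{sp}(w)+f_3)$, where*
$$\begin{aligned}
f_1&=\alpha+h-\log\Big(1+\frac{\sigma_1}{m\sigma(x)}\Big)+O(m),\\
f_2&=\beta+h-\log\Big(1+\frac{\sigma_2}{m\sigma(y)}\Big)+O(m),\\
f_3&=-K+h+O(m).
\end{aligned}\tag{2}$$
*If it is the last sweep of step $t$, then*
$$(\Gamma^t\mathbf 1)_4-(\Gamma^t\mathbf 1)_1\ge\sigma_1-O(m).\tag{3}$$
*Step $t$ is tame if each coordinate satisfies*
$$(z_{t-1}+\Delta z_{t-1})^++L_t\le2R\Lambda t.\tag{4}$$
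*If steps $1,\dots,t$ are tame, then every input in step $t$ is within $|\Delta z_{t-1}|+2BL_t$ of $z_{t-1}$, and*
$$z_t\ge-B,\qquad\Delta z_t\ge\Delta z_{t-1}-BL_t,\qquad(\Delta z_t)^+\le(\Delta z_{t-1})^++2BL_t.\tag{5}$$

Near step $T$, the natural unit of time is $n=n_T=\sqrt{\Lambda T/L_T}$. The *window* of $T$ consists of the steps $T<t\le T+\lceil3n\rceil$. The *state* at $T$ is
$$\xi_T=\Big(\frac{x_T}{\Lambda T},\ \frac{\Delta x_T}{nL_T},\ \frac{y_T}{\Lambda T},\ \frac{\Delta y_T}{nL_T}\Big).$$
For $0<\varepsilon\le1$, call $T$ *$\varepsilon$-admissible* if steps $1,\dots,T$ are tame, $w_T\le1-K$, and
$$1/n\le\varepsilon,\qquad n/T\le\varepsilon,\qquad L_t\le(1+\varepsilon)L_T\ \text{ on the window of }T.\tag{6}$$

**Lemma 4.2.** *Let $0<\varepsilon\le1$ and $R=100B/\varepsilon^2$, and let the schedule satisfy Assumption 2.1. For all sufficiently large $\Lambda$, there is an $\varepsilon$-admissible time $T_1$ with $\|\xi_{T_1}\|_\infty\le\varepsilon$, and (6) holds for every $T\ge T_1$.*

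For $s\in[0,3]$, let $X_T(s)=x_{T+ns}/(\Lambda T)$ and $Y_T(s)=y_{T+ns}/(\Lambda T)$, interpolating linearly between steps.

**Lemma 4.3.** *If $T$ is $\varepsilon$-admissible and $\|\xi_T\|_\infty\le1$, then every step $t$ in its window is tame and has $w_t\le1-K$.*

*Consider a sequence of such runs and times, with $k$ fixed and $\varepsilon\to0$. The values of $R$, $\Lambda$ and the schedule may vary. Suppose $\xi_T$ converges either to $0$ or to a point whose first and third entries are positive. Along a subsequence, $(X_T,Y_T)$ converges uniformly to a pair $(X,Y)$ of nonnegative Lipschitz functions. Each $Z\in\{X,Y\}$ has the following properties.*

1. *On $\{Z>0\}$, the derivative $Z'$ is locally Lipschitz, and the rescaled increments $\Delta z_t/(nL_T)$ converge to it locally uniformly.*
2. *If $Z(s_0)=0$, then $Z(s)\le2B(s-s_0)^2$ for $s\ge s_0$.*
3. *On an open time interval spent in one of the regions below, $Z''\ge F_Z-O(m)$ as a distribution, and $Z''=F_Z+O(m)$ almost everywhere on $\{Z>0\}$.*

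| region | $F_X$ | $F_Y$ |
|---|---|---|
| $X<\theta_1,\ Y<\theta_2$ | $\alpha$ | $\beta$ |
| $X>\theta_1,\ Y<\theta_2$ | $\alpha-\gamma-K$ | $\beta-\gamma$ |
| $X<\theta_1,\ Y>\theta_2$ | $\alpha-\gamma$ | $\beta-\gamma-K$ |

We call $(X,Y)$ a *limit motion* and $\lim\xi_T$ its initial state. Let
$$\mathcal B=[0.99\alpha,\,1.01\alpha]\times[\beta/40,\,\beta/4]\times[-\beta,\beta].$$

**Lemma 4.4.** *For $k$ large enough, every limit motion with initial state $0$ or in $\{\theta_1\}\times\mathcal B$ has a time $s^*\in[0.9,2.1]$ such that*
$$X(s^*)=\theta_1,\qquad(X',Y,Y')(s^*)\in\operatorname{int}\mathcal B.$$
*At every time in $[0,s^*]$, either $X\le0.35\alpha$ or $Y\le0.3\beta$. If the initial state is nonzero, then $X>\theta_1$ on $(0,\alpha/K)$.*

Call $T$ *good* if $x_{T-1}\le\theta_1\Lambda(T-1)$, $x_T>\theta_1\Lambda T$, and the last three entries of $\xi_T$ lie in $\mathcal B$.

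**Lemma 4.5.** *There is $\varepsilon\in(0,1]$, depending only on $k$, with the following property. Suppose $T$ is $\varepsilon$-admissible, and either $T$ is good or $\|\xi_T\|_\infty\le\varepsilon$. Then there is a good time $T'\in(T,T+3n_T]$ such that steps $1,\dots,T'$ are tame, $w_{T'}\le1-K$, and:*

- *(a) For $T\le t\le T'$, either $x_t\le0.4\alpha\Lambda t$ or $y_t\le0.31\beta\Lambda t$.*
- *(b) If $T$ is good, at least $\alpha n_T/(2K)$ steps in $(T,T']$ have $\sigma_1\ge1-m$ in all their sweeps.*

### 4.2 Proof of Theorem 3.1

Fix $k$ large, take $\varepsilon$ from Lemma 4.5, and set $R=100B/\varepsilon^2$. This determines the instance independently of the schedule. Given a schedule, let $\Lambda$ be large enough for Lemma 4.2.

Start from $T_1$ and apply Lemma 4.5 repeatedly. Each new time is $\varepsilon$-admissible, because (6) holds for all $T\ge T_1$. We obtain good times $T_2<T_3<\cdots$. In particular, every step is tame and (a) holds for all $t\ge T_1$.

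*No limit point is feasible.* Suppose a subsequence of $\Gamma^t$ converges to a feasible plan $\Gamma$. By Lemma 2.2,
$$\Gamma^t_{ij}=\Gamma^t_{i0}\exp(V^t_j-V^t_0-\Lambda tC_{ij}).$$
Tameness and (2) give $z_t\le2R\Lambda t+1$, so $\Gamma$ vanishes on all expensive entries. Pass to a further subsequence on which the same alternative in (a) holds. Since $0.4\alpha<\theta_1$ and $0.31\beta<\theta_2$, we get $\Gamma_{jj}=0$ for some $j\in\{1,2\}$. Column $j$ then receives mass only from row $4+j$. That row has mass $m<\nu_j$, a contradiction. The plans lie in a compact set, so $\liminf e(\Gamma^t)>0$.

*Large errors recur.* Rows 1 and 4 have the same mass. By (3), each step counted in (b) has $e(\Gamma^t)\ge1-O(m)$. After division by the total mass $4+2m$, this exceeds $1/5$.

*Averaging fails.* For $i\ge2$, the steps counted in (b) make up at least a fraction $\alpha/(6K)$ of $(T_i,T_{i+1}]$. Also $T_{i+1}\le4T_i$, so these steps have lower density at least $\alpha/(24K)$. Averaging (3) over all steps gives
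$$\liminf_{t\to\infty}\big[(\overline\Gamma^t\mathbf 1)_4-(\overline\Gamma^t\mathbf 1)_1\big]\ge\frac{\alpha}{24K}-O(m).$$
The right side is positive for large $k$, since $m=e^{-K}$. ∎

## 5 Implementation remarks

### 5.1 Stopping the inner loop

The second bound of Theorem 3.2 holds for any number of sweeps. It is therefore safe to end step $t$ as soon as $e(\Gamma^t)\le\delta_t$, for any positive sequence $\delta_t\to0$. This takes at most $\lceil4\omega t/(\eta\delta_t^2)\rceil$ sweeps when $\omega>0$. On the instance of Theorem 3.1 with small $\eta$, no fixed number of sweeps passes this test at all late steps.

### 5.2 Size of the constants

The instance has very unequal masses and costs, and we obtain $R$ and $\eta_0$ by compactness. Theorem 3.1 rules out a general convergence guarantee. It does not say how often the oscillation occurs on typical data, and it makes no claim about large $\eta$.

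## 6 Conclusion

IPOT does not converge in general with any fixed number of Sinkhorn sweeps, and among polynomial schedules it needs superlinear growth. The warm start acts as undamped momentum, and the logarithmic corrections made by Sinkhorn's algorithm can keep supplying it with energy. It would be interesting to know whether this can happen for squared Euclidean costs in one or two dimensions, or for randomly sampled point clouds.

## A Lemma Proofs

**Proof of Lemma 2.2.** We show by induction that $\Gamma^t$ has the stated form and that $v=e^{V^t-V^{t-1}}$ at the end of step $t$. Both claims hold at $t=0$.

During step $t$, put $V=V^{t-1}+\log v$. Initially $V=2V^{t-1}-V^{t-2}$. After an update of $u$,
$$\operatorname{diag}(u)\,Q\operatorname{diag}(v)=\operatorname{diag}(\mu)P_t(V).$$
The following update multiplies $v$ by $\nu/\rho_t(V)$, so it replaces $V$ by $S_t(V)$. This gives (1) and completes the induction. ∎

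**Proof of Lemma 4.1.** Scale the weights in each row of $P=P_t(V)$ so that column 0 has weight 1. An expensive entry in the column with coordinate $z$ has weight
$$e^{z-3R\Lambda t}\le e^{-R\Lambda t}\min(1,e^z)\le2m^2\sigma(z).$$
Hence $P_{10}=1-\sigma_1+O(m)$, $P_{40}=1+O(m)$, and
$$\rho_0=4-\sigma_1-\sigma_2-\sigma_3+O(m),\qquad\rho_3=(1+O(m))\,\sigma(w),$$
$$\rho_1=(1+O(m))(m\sigma(x)+\sigma_1),\qquad\rho_2=(1+O(m))(m\sigma(y)+\sigma_2).$$
A sweep adds $\log(\nu_j/\rho_j)+\log(\rho_0/\nu_0)$ to the coordinate of column $j$. Since $z-\log\sigma(z)=\operatorname{sp}(z)$, this proves (2).

Columns 1, 2 and 3 carry total mass $O(m)$. By (1), the left side of (3) is therefore $(P_{40}-P_{10})\nu_0/\rho_0+O(m)$. As $1-O(m)\le\nu_0/\rho_0\le4+O(m)$, we obtain (3).

We have $h\in[-\log4,0]$, $\sigma_1\le\sigma(x)$ and $\sigma_2\le\sigma(y)$. Thus $-B\le f_j\le1/4$, and a tame sweep maps $z$ into $[z^+-B,\ z^++1]$. After $l\ge1$ tame sweeps of step $t$, the value lies between
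$$(z_{t-1}+\Delta z_{t-1})^+-Bl\qquad\text{and}\qquad(z_{t-1}+\Delta z_{t-1})^++l.$$
Induction on $l$ shows that (4) implies tameness. The remaining claims follow from these bounds, the inequality $z_{t-1}\ge-B$, and the identity $(z+\Delta z)^+-z=\max(\Delta z,-z)$. ∎

We record two further consequences of (2). First,
$$\text{a tame sweep maps }w\text{ to at most }w^++1-K.\tag{7}$$
Second, suppose $w_t\le1-K$ and $w_{t-1}\ge-B$. Then the next input is at most $4-K<0$. By (7), as long as steps remain tame, all later inputs are at most $4-K$, all later outputs are at most $1-K$, and $\sigma_3=O(m)$. We then say that $w$ is *absorbed*.

**Proof of Lemma 4.2.** Assumption 2.1 gives $L_t\le At$ for some $A$. Let $T_0$ be the first $t\ge1$ with $w_t\le K$. We show by induction that every step $t<T_0$ is tame and satisfies
$$\Delta w_t\le R\Lambda,\qquad w_t\le R\Lambda t,\qquad|z_t|+|\Delta z_t|=O(B^2)\quad(z=x,y).\tag{8}$$
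These bounds hold at $t=0$. For large $\Lambda$, the bounds at $t-1$ imply (4), so step $t$ is tame.

Since $w_t>K$, (7) shows that every sweep of step $t$ has input $w>K$ and lowers $w$ by at least $K-1$. Thus $\Delta w_t\le\Delta w_{t-1}-(K-1)$. This gives the first two bounds in (8) and shows that $T_0$ is finite.

In these sweeps $\sigma_3=1-O(m)$, so $f_1,f_2\le\alpha-\gamma+O(m)\le-0.06$. Because $\operatorname{sp}(z)\le\max(z,4)+0.02$, the coordinates $z=x,y$ satisfy
$$z_t\le\max(z_{t-1}+\Delta z_{t-1}-0.04,\ 4).$$
It follows that $\Delta z_t\le B+4$, and that $\Delta z$ decreases by at least $0.04$ in each step ending above 4. Hence $-B\le z_t\le4+13(B+4)^2$, which completes the induction.

Step $T_0$ is also tame by (8). For large $\Lambda$ we have $w_1\ge R\Lambda-B-BL_1>K$. Therefore $T_0\ge2$ and $\Delta w_{T_0}<0$. Summing (5) yields
$$R\Lambda<BT_0L_{T_0}.\tag{9}$$

Put $T_1=T_0+2$. By (5), the values $|x_t|,|y_t|,|\Delta x_t|,|\Delta y_t|$ remain $O(B^2L_t)$ through the tame steps up to $T_1$. For $w$ there are two cases.

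- If $w_{T_0}\le0$, then (7) shows that $w$ is absorbed at $T_0+1$.
- Otherwise, (7) gives $w_{T_0+1}\le1$ and $\Delta w_{T_0+1}\le1-K$. The next input is negative, so $w$ is absorbed at $T_1$.

In both cases (4) holds in these two steps when $\Lambda$ is large. We conclude that steps $1,\dots,T_1$ are tame, $w_{T_1}\le1-K$, and $\|\xi_{T_1}\|_\infty=O(B^2/n_{T_1})$.

For $T\ge T_1$ we have $n_T\ge\sqrt{\Lambda/A}$, which tends to infinity with $\Lambda$. By (9),
$$n_T/T=\sqrt{\Lambda/(TL_T)}\le\sqrt{B/R}=\varepsilon/10.$$
Also by (9), $T_1\to\infty$ as $\Lambda\to\infty$. On the window of $T$, Assumption 2.1 then gives
$$L_t/L_T\le(1+o(1))\,t/T\le(1+o(1))(1+0.4\varepsilon),$$
uniformly in $T\ge T_1$. This proves (6) for large $\Lambda$. ∎

**Proof of Lemma 4.3.** The window has at most $4n$ steps, each with $L_t\le2L_T$. Recall that $n^2L_T=\Lambda T$. As long as steps are tame, $w$ stays absorbed, and (5) gives
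$$|\Delta z_t|\le(1+16B)\,nL_T,\qquad|z_t|\le(5+64B)\,\Lambda T\qquad(z=x,y).$$
These bounds imply (4) for the next step, since $R\ge100B$. So the whole window is tame.

The slopes of $X_T$ and $Y_T$ are the rescaled increments $\Delta z_t/(nL_T)$, and they are uniformly bounded. The Arzelà–Ascoli theorem gives a uniformly convergent subsequence. Its limit is nonnegative, since $z_t\ge-B$ and $\Lambda T\ge n^2\to\infty$. By Lemma 4.1, the inputs of all sweeps, divided by $\Lambda T$, converge uniformly to the same limit. The rescaled thresholds $\theta_jt/T$ converge to $\theta_j$.

In one step, which takes rescaled time $1/n$, the slope changes by
$$\frac{\Delta z_t-\Delta z_{t-1}}{nL_T}=\frac1{nL_T}\sum_{\text{sweeps of step }t}\big(\operatorname{sp}(z)-z+f_j\big).\tag{10}$$
Here $z$ is the input of the sweep, and $L_t/L_T\to1$. The term $\operatorname{sp}(z)-z$ is nonnegative, and it tends to zero locally uniformly on $\{Z>0\}$. Since $|f_j|\le B$, property 1 follows.

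For property 3, note that
$$\sigma_1\le\frac{\sigma_1}{\sigma(x)}\le\min\big(1,\ 2e^{x^+-\theta_1\Lambda t}\big).$$
Both $\sigma_1$ and $\sigma_1/\sigma(x)$ therefore tend to 0 where $X<\theta_1$ and to 1 where $X>\theta_1$, locally uniformly. The same holds for $y$. Also $\sigma_3=O(m)$, and $m$ is fixed. By (2), on a compact time interval within one region, the relevant $f_j$ is eventually $F_Z+O(m)$. Passing to the limit in (10) proves property 3.

By (5), the positive part of the slope increases by at most $4B/n$ per step. Suppose $Z(s_0)=0$. We claim that the positive part of the slope at $s_0$ tends to zero. For $s_0=0$ this follows from the hypothesis on $\xi_T$. For $s_0>0$, suppose the slopes at $s_0$ were at least $p>0$ along a subsequence. They would then be at least $p/2$ on a fixed interval just before $s_0$, and $Z$ would be negative there. This proves the claim. The slope at $s\ge s_0$ is thus at most $4B(s-s_0)+o(1)$, and integration gives property 2. ∎

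**Proof of Lemma 4.4.** In this proof $o(1)$ refers to $k\to\infty$, uniformly over limit motions. Note that $\beta$ has order $K^{-3}$, while $m=e^{-K}$.

Properties 2 and 3 of Lemma 4.3 determine what happens when $Z(s_0)=0$, for as long as the motion then stays in one region.

- If $F_Z<0$, then $Z$ stays at zero. An excursion would start with zero velocity and have negative acceleration, which is impossible.
- If $F_Z>0$, then $Z$ is strictly convex and leaves zero at once, from rest. Thus $Z'(s)=(F_Z+O(m))(s-s_0)$.

All threshold crossings below have nonzero velocity, so by property 1 the motion passes directly into the next region.

First let the initial state lie in $\{\theta_1\}\times\mathcal B$, and put $p=X'(0)$.

*Phase 1: $X$ is above its threshold.* While $Y>0$ we have $Y''\le-1/4$, so $Y(s)\le\beta/4+\beta s-s^2/8$. Hence $Y$ stays below $0.3\beta$, reaches zero within time $O(K^{-3/2})$, and remains there. Meanwhile $X''=\alpha-\gamma-K+O(m)$. So $X$ returns to $\theta_1$ at time $(2+o(1))p/K>\alpha/K$, with velocity $-p+O(m)$. At that moment $Y=0$. We measure time from this moment, which shifts it by $o(1)$.

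*Phase 2: both coordinates are below their thresholds.* Now
$$X(s)=\tfrac\alpha2-ps+\tfrac\alpha2s^2+O(m),\qquad Y(s)=\tfrac12(\beta+O(m))s^2,\tag{11}$$
with the corresponding formulas for the derivatives. So $Y$ reaches $\theta_2$ at time $0.8+o(1)$, with velocity $(0.8+o(1))\beta$. Until then $X$ is decreasing, and at that time
$$X\ge0.012\alpha-o(1),\qquad X'\le-0.19\alpha+o(1).$$

*Phase 3: $Y$ is above its threshold.* Here $Y''=\beta-\gamma-K+O(m)$. So $Y$ returns to $\theta_2$ after time $(1.6+o(1))\beta/K$, with velocity $-(0.8+o(1))\beta$. During this time $X$ and $X'$ change by $o(1)$, so $X$ remains positive. Moreover, $X$ decreases by at least $\alpha\beta/(4K)$.

Define the energy $E=\frac12(X')^2-\alpha X$. It satisfies $E'=X'(X''-\alpha)$, which is $-\gamma X'+O(m)$ in this phase. Therefore $E$ increases by at least
$$\frac{\gamma\alpha\beta}{4K}-O(m).\tag{12}$$
When both coordinates are below their thresholds and $X>0$, we have $E'=O(m)$.

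*Phase 4: both coordinates are below their thresholds again.* Until $Y$ reaches zero,
$$Y(s)/\beta=\tfrac12(s-1.6)^2+o(1),\qquad Y'(s)/\beta=s-1.6+o(1).\tag{13}$$
If $Y$ reaches zero, it does so at time $1.6+o(1)$ and restarts from rest, so (13) remains valid. Since $Y$ is strictly convex in this phase, it cannot return to $\theta_2$ by time $2.3$. Until $X$ reaches zero, it follows the parabola in (11) up to $o(1)$, and so does its derivative. There are two cases.

- *$X$ does not reach zero.* It returns to $\theta_1$ at time $s^*=2p/\alpha+o(1)$, with some velocity $p'>0$. At $X=\theta_1$ the energy is $\frac12((X')^2-\alpha^2)$. The gain (12) has order $K^{-4}$ and exceeds all the $O(m)$ errors, so $p'>p$. At the turning point $E=-\alpha X<0$, so $p'\le\alpha+O(m)$.
- *$X$ reaches zero at time $s_0$.* The parabola gives $1-2.02s_0+s_0^2\le o(1)$, so $s_0\ge0.868-o(1)$. The arrival velocity is nonpositive, so $s_0\le1.01+o(1)$. Then $X$ restarts from rest, and reaches $\theta_1$ at time $s^*=s_0+1+o(1)$ with velocity $p'=\alpha+O(m)$.

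In both cases $0.99\alpha<p'<1.01\alpha$ and $s^*\in[1.86,2.03]$. By (13), $Y(s^*)\in[0.03\beta,0.1\beta]$ and $|Y'(s^*)|\le\beta/2$. The return is therefore in the interior of $\mathcal B$. Before $s^*$, we can have $Y>0.3\beta$ only for $s\in[0.77,0.83]$, and there $X\le0.35\alpha$.

Now let the initial state be $0$. Both coordinates start from rest. As above, $Y$ reaches $\theta_2$ at time $0.8+o(1)$, stays above it for time $o(1)$, and then follows (13). Throughout, $X=\alpha s^2/2+o(1)$ and $X'=\alpha s+o(1)$. So $X$ reaches $\theta_1$ at $s^*=1+o(1)$, where
$$X'=\alpha+o(1),\qquad Y=(0.18+o(1))\beta,\qquad Y'=-(0.6+o(1))\beta.$$
This point is in the interior of $\mathcal B$. Again $Y>0.3\beta$ only for $s\in[0.77,0.83]$, and there $X\le0.35\alpha$. ∎

**Proof of Lemma 4.5.** At a good time,
$$0<x_T-\theta_1\Lambda T\le\Delta x_T\le1.01\alpha\,\Lambda T/n.$$
Thus $\|\xi_T\|_\infty\le1$ under either hypothesis, and Lemma 4.3 gives the claims about tameness and $w$.

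Suppose no $\varepsilon$ works, and take counterexamples with $\varepsilon\to0$. Pass to a subsequence on which either every $T$ is good or none is, and on which $\xi_T$ converges. Its limit lies in $\{\theta_1\}\times\mathcal B$ in the first case and is $0$ in the second. Lemma 4.3 gives a limit motion along a further subsequence, and Lemma 4.4 gives a time $s^*$.

Since $X'(s^*)>0$, uniform convergence yields steps $T'$ with $(T'-T)/n\to s^*$ at which $x_t-\theta_1\Lambda t$ passes from nonpositive to positive. Both $X(s^*)$ and $Y(s^*)$ are positive, so the slopes converge there. Also $T'/T\to1$ and $L_{T'}/L_T\to1$. Hence the last three entries of $\xi_{T'}$ converge to an interior point of $\mathcal B$, and $T'$ is eventually good.

Uniform convergence and the alternative in Lemma 4.4 give (a) eventually. If $T$ is good, then $\sigma_1\to1$ uniformly over all sweeps whose rescaled times lie in $[\alpha/(8K),\,7\alpha/(8K)]$. This gives (b) eventually. These runs are therefore not counterexamples, a contradiction. ∎
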